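\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{A Short Proof of the Collision-Free Property\\
of a Shepherded Swarm Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shepherding control, a swarm of agents (sheep) is steered by an
external agent (shepherd) that repels them. For a first-order model with
linear attraction and bounded repulsion, a theorem of Deng, Li, Ogura,
and Wakamiya states that sheep starting at distinct positions never
collide if the shepherd is weaker than the short-range repulsion between
sheep. We give a short, self-contained proof of this theorem. It follows
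a single pair of sheep, and one application of the Cauchy--Schwarz
inequality controls both the shepherd and all the other sheep. For the
same model, distinct initial positions, and any continuous shepherd
path, the proof gives an explicit positive lower bound on the distances
between sheep that is uniform in time. It needs no restriction on the
strength of the shepherd and no assumption excluding simultaneous
collisions.
\end{abstract}

\section{Introduction}

Animal groups and robot teams are often modeled by agents that attract
each other at long range and repel each other at short
range~\cite{Gazi}. \emph{Shepherding} is the task of steering such a
swarm through the repulsion of an external agent~\cite{Long}. When the
repulsion between two sheep is undefined at zero distance, collisions
must be ruled out before any controller can be analyzed.

Deng et al.~\cite{Deng} addressed this question for a model with bounded
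repulsion. Their main result \cite[Theorem~1]{Deng} states that
initially distinct sheep never collide if a constant $f_y^{\max}$,
which measures the force of the shepherd, is smaller than the
short-range repulsion~$M_b$. They collect the sheep involved in a
hypothetical first collision and differentiate the sum of their squared
distances, using a symmetrization from the work of Ha et al.~\cite{Ha}
on swarmalators. Carrillo et al.~\cite{CCMP} used a cluster argument for
the singular Cucker--Smale model, and Rosenzweig et al.~\cite{RSW}
recently used one for particle gradient flows with energy kernels.

However, a cluster requires separate estimates for the sheep inside and
outside it. In~\cite{Deng}, the derivative is split into five sums,
which are bounded through two propositions and a three-case lemma before
a limit is taken at the collision time. The proofs of the lemma and of
one proposition are omitted there, and the first collision is assumed to
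occur at only one location \cite[Remark~1]{Deng}.

In this study, we show that no cluster is needed. In the model
of~\cite{Deng}, with distinct initial positions and a continuous
shepherd path, the distance $\delta$ between any two sheep satisfies
\[
 \dot\delta\geq 2M_b-L\delta
\]
for an explicit constant $L$, wherever the other agents are. This
inequality proves the theorem, and it does so without the hypothesis
$f_y^{\max}<M_b$.

The tools are classical. Differentiating the distance of a pair and
applying Gr\"onwall's inequality is standard in the study of mean-field
limits; see Carrillo, Choi, and Hauray~\cite{CCH}, and H\"ofer and
Schubert~\cite{HS}, who treat singular kernels under quantitative
conditions on the initial configuration. Our lemma is the familiar
monotonicity computation for radial vector fields. It gives a one-sided
Lipschitz estimate, a device used with the opposite sign for attractive
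potentials by Carrillo et al.~\cite[Lemma~3.3]{CJLV}. Our contribution
is the observation that this one estimate covers both repulsive forces
of the shepherding model and replaces the whole cluster analysis.

Section~\ref{sec:problem} recalls the model,
Section~\ref{sec:main} states and proves the theorem, and
Section~\ref{sec:conclusion} concludes the paper.

\section{Problem statement}\label{sec:problem}

Let $x_1(t),\dots,x_N(t)\in\mathbb R^2$ be the positions of $N\geq2$
sheep. The shepherd follows an arbitrary continuous path
$y\colon[0,t_f)\to\mathbb R^2$, where $0<t_f\leq\infty$. The model
of~\cite{Deng} is
\begin{equation}\label{eq:model}
\begin{split}
 \dot x_i={}&-m_a\sum_{k\neq i}(x_i-x_k)
   +\sum_{k\neq i}\phi_b(x_i-x_k)\\
  &+\phi_y(x_i-y).
\end{split}
\end{equation}
To describe the two repulsive forces, write $\hat u=u/\norm{u}$ for
$u\neq0$ and $\hat 0=0$. Then
\[
 \phi_b(u)=h_b(\norm{u})\,\hat u,\qquad
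 \phi_y(u)=h_y(\norm{u})\,\hat u,
\]
with magnitudes
\begin{align*}
 h_b(r)&=
 \begin{cases}
  M_b, & \text{if } 0\leq r\leq\ell_b,\\
  m_b/r, & \text{if } r>\ell_b,
 \end{cases}\\
 h_y(r)&=
 \begin{cases}
  0, & \text{if } r=0,\\
  \gamma_2e^{-1/r}/r, & \text{if } 0<r\leq\ell_y,\\
  \gamma_1/r, & \text{if } r>\ell_y.
 \end{cases}
\end{align*}
All constants are positive, and the relations
\[
 M_b=m_b/\ell_b,\qquad \gamma_2=\gamma_1e^{1/\ell_y}
\]
make $h_b$ and $h_y$ continuous.\footnote{In~\cite{Deng}, the second
relation is written $\gamma_2=\gamma_1g^{-1}(\ell_y)$ with
$g(r)=e^{-1/r}$. Here $g^{-1}$ means $1/g$, as the values $\ell_y=0.5$,
$\gamma_1=1$, and $\gamma_2=e^2$ used there confirm. The value
$\phi_b(0)$ is undefined in~\cite{Deng} and plays no role here.}
The constant mentioned in the introduction is
$f_y^{\max}=\gamma_1/\ell_y$.

We consider~\eqref{eq:model} on the open set $\Omega$ of configurations
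$x=(x_1,\dots,x_N)$ with pairwise distinct positions. There the
right-hand side is continuous in $t$ and locally Lipschitz in~$x$ (note
that $\phi_y$ is smooth near the origin). Hence each $x(0)\in\Omega$
determines a unique solution in $\Omega$ on a maximal interval
$[0,t_1)$, with $t_1\leq t_f$.

Only a collision can end this solution early. Indeed, $h_b$ and $h_y$
are bounded, so the right-hand side grows at most linearly in~$x$. If
$t_1<t_f$, then $x$ and $\dot x$ are therefore bounded on $[0,t_1)$, and
$x(t)$ has a limit as $t\to t_1$. By maximality this limit lies
outside~$\Omega$, that is, two sheep collide at time~$t_1$.

\begin{problem}
Given distinct initial positions, show that $t_1=t_f$ and bound the
distances between sheep from below.
\end{problem}

\section{Collision-Free Condition}\label{sec:main}

The main result is stated in terms of the distances
$\delta_{ij}=\norm{x_i-x_j}$ and the constants
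\begin{gather*}
 L_b=\frac{m_b}{\ell_b^2},\qquad
 L_y=\frac{\gamma_1}{\min\{1,\ell_y^2\}},\\
 L=N(m_a+L_b)+L_y.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $y\colon[0,t_f)\to\mathbb R^2$ be continuous, and let the initial
positions of the sheep be pairwise distinct. Then the solution
of~\eqref{eq:model} exists on $[0,t_f)$ and satisfies
\begin{equation}\label{eq:bound}
 \delta_{ij}(t)\geq
 \min\Bigl\{\delta_{ij}(0),\,\frac{2M_b}{L}\Bigr\}>0
\end{equation}
for all $i\neq j$ and $t\in[0,t_f)$. In particular, no two sheep
collide.
\end{theorem}

Theorem~1 of~\cite{Deng} is the last assertion in the case $N>2$,
$t_f=\infty$, and $f_y^{\max}<M_b$.

The obstacle to following a single pair is that $\phi_b$ is
discontinuous at the origin, so a nearby third sheep can push the two
members of the pair in very different directions. The next lemma shows
that a difference in direction is harmless. A repelling agent can bring
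the pair closer only through a difference in the magnitudes of its two
pushes.

\begin{lemma}\label{lem:radial}
For $(\phi,\lambda)=(\phi_b,L_b)$ or $(\phi_y,L_y)$, and for all
$u,v\in\mathbb R^2$,
\[
 (u-v)^\top\bigl(\phi(u)-\phi(v)\bigr)\geq-\lambda\norm{u-v}^2.
\]
\end{lemma}

\begin{proof}
The corresponding magnitude $h$ is nonnegative and continuous, and
$h'\geq-\lambda$ on each of its two smooth pieces. This is immediate for
the pieces $M_b$, $m_b/r$, and $\gamma_1/r$. On the remaining piece
$0<r<\ell_y$, the derivative $\gamma_2e^{-1/r}(1-r)/r^3$ is nonnegative
if $r\leq1$, and is at least $-\gamma_1$ if $r>1$ because
$\gamma_2e^{-1/r}\leq\gamma_1$.

Put $r=\norm{u}$ and $s=\norm{v}$. By the Cauchy--Schwarz inequality,
$(u-v)^\top\hat u\geq r-s$ and $(v-u)^\top\hat v\geq s-r$. Multiplying
by $h(r)$ and $h(s)$, respectively, and adding gives
\begin{align*}
 (u-v)^\top\bigl(\phi(u)-\phi(v)\bigr)
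 &\geq(r-s)\bigl(h(r)-h(s)\bigr)\\
 &\geq-\lambda(r-s)^2\\
 &\geq-\lambda\norm{u-v}^2.\qedhere
\end{align*}
\end{proof}

The theorem now follows by subtracting two equations of the model.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i\neq j$, and let $z=x_i-x_j$ and $\delta=\norm{z}$. On $[0,t_1)$
we have $\delta>0$ and, since $\phi_b$ is odd,
\begin{equation}\label{eq:pair}
\begin{split}
 \dot z={}&2\phi_b(z)-Nm_az\\
 &+\sum_{k\neq i,j}\bigl[\phi_b(x_i-x_k)-\phi_b(x_j-x_k)\bigr]\\
 &+\bigl[\phi_y(x_i-y)-\phi_y(x_j-y)\bigr].
\end{split}
\end{equation}
In every bracket the two arguments differ by $z$. Thus
$\dot\delta=z^\top\dot z/\delta$ and Lemma~\ref{lem:radial} give
\begin{align*}
 \dot\delta
 &\geq2h_b(\delta)-\bigl(Nm_a+(N-2)L_b+L_y\bigr)\delta\\
 &\geq2M_b-L\delta,
\end{align*}
where the last step uses $h_b(\delta)\geq M_b-L_b\delta$, a consequence
of $h_b'\geq-L_b$. Hence $e^{Lt}(\delta-2M_b/L)$ is nondecreasing, and
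\[
 \delta(t)\geq e^{-Lt}\delta(0)+\bigl(1-e^{-Lt}\bigr)\frac{2M_b}{L}.
\]
This proves~\eqref{eq:bound} on $[0,t_1)$ for every pair. No distance
can therefore tend to zero as $t\to t_1$, and so $t_1=t_f$.
\end{proof}

\begin{remark}
The shepherd path may be generated by feedback. Along any closed-loop
solution with $\dot y=u_y$, the path $y$ is continuous, so
\eqref{eq:bound} holds for as long as that solution exists. Since the
bound is uniform in time, the solution cannot end in a collision of
sheep. For the parameters used in the simulations of~\cite{Deng}, we
have $L=30N+4$ and $2M_b/L=10/(15N+2)$.
\end{remark}

\begin{remark}
The argument in~\cite{Deng} uses only a bound on the size of the
shepherd's force, and our proof covers that setting too. Replace the
terms $\phi_y(x_i-y)$ by arbitrary continuous inputs $f_i(t)$ with
$\norm{f_i(t)}\leq F<M_b$. The last bracket of~\eqref{eq:pair} then has
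norm at most $2F$, so
\[
 \dot\delta\geq2(M_b-F)-N(m_a+L_b)\delta,
\]
and initially distinct sheep again remain uniformly separated. For the
model~\eqref{eq:model} itself, the choice $F=f_y^{\max}$ is available
only when $\ell_y\leq1$, since otherwise
$h_y(1)=\gamma_1e^{1/\ell_y-1}>\gamma_1/\ell_y$.
Theorem~\ref{thm:main} holds for every $\ell_y>0$.
\end{remark}

\section{Conclusion and Future works}\label{sec:conclusion}

We derived the collision-free theorem of~\cite{Deng} from a linear
differential inequality for one pair of sheep. Deng et al.\ also asked
for necessary and sufficient conditions for the collision-free property.
For the model~\eqref{eq:model} with a continuous shepherd path,
Theorem~\ref{thm:main} shows that the obviously necessary condition,
distinct initial positions, is sufficient. We have not studied the
controller proposed in~\cite{Deng} or its convergence. Because the
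shepherd's gain can be raised without causing collisions, it would be
interesting to know whether large gains allow a target sheep to be
guided to the origin from arbitrary initial configurations.

\end{document}
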